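# Every Compressible Liar Can Be Turned into a Stochastic Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner puts yes/no questions to an environment that may lie. If the lies are independent and have a fixed probability, the environment is a *stochastic teacher* or a *stochastic compulsive liar*, and it is known that the second can be turned into the first. We prove that the same can be done for any environment whose sequence of lies can be compressed, provided that it decides each lie before seeing the current question.

The reduction is online and exact. It mixes the learner's questions with a control question and delivers answers whose errors are *independent, with a prescribed probability $\eta$*, whatever the environment does. It delivers one answer for every $\log_2(2/\eta)$ bits that a chosen compressor would save on the unobserved lies. This price is optimal to within two bits for every compressor. Every adaptive algorithm for independent noise therefore runs under correlated, non-stationary and adversarial noise, and for every query problem independent noise is the worst case up to a constant factor.

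For point location we remove the constant factor as well. A saving of $\log_2(n/\delta)+O(1)$ bits is necessary and sufficient to locate a parameter among $n$ cells with error at most $\delta$ against all such environments. In particular, one polynomial-time comparison strategy attains the optimal rate $1-H$ in every unknown stationary ergodic environment of entropy rate $H$.

**Keywords:** Stochastic Point Location, Noisy Query Complexity, Deceptive Environments, Universal Prediction, Martingales.

## 1. Introduction

Suppose that a learner is searching for a parameter $\lambda^\star$ on the line, and that an environment tells it which way to move, correctly with probability $p$. Raghunath, Oommen and Kuipers (1997) showed that the learner can succeed even when $p<1/2$. It asks questions whose answers it already knows, discovers that it faces a liar, and inverts the later replies. Honesty is thus unnecessary for learning, and one would like to know what takes its place.

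An environment may lie in bursts, switch between teaching and deceiving, or lie exactly half of the time according to a complicated rule. Inverting its replies is then useless. Shuffling the questions, the usual remedy for correlated noise, is impossible when each question depends on the previous answer. Predicting the next lie from the earlier ones looks circular, since the learner can recognize a lie only if it knows the truth. Making every answer almost certainly right breaks the circle, but costs a logarithmic factor.

We show that the relevant resource is the number of bits saved by compressing the lies. A constant number of saved bits buys one answer from an exact stochastic teacher (Theorems 1 and 2). This applies to any sequence of questions, and so to sorting, selection, function evaluation and parameter tuning alike (Theorem 3). For point location, one saved bit buys one binary digit of $\lambda^\star$ (Theorems 6 and 7).

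## 2. The Problem of Learning from an Arbitrary Liar

Answers are written $\pm1$, logarithms are binary, and $h$ is the binary entropy function. In round $t$ the learner asks a question whose true answer is $a_t$ and hears
$$y_t=z_ta_t,\qquad z_t\in\{+1,-1\}.$$
We call $z=z_1z_2\ldots$ the *lie sequence*. Let $\mathcal F_t$ contain everything determined by the end of round $t$, including the hidden truth.

The environment is *blind* if the learner's coins for round $t$ are independent of $(\mathcal F_{t-1},z_t)$. It may choose $z_t$ adversarially, knowing the truth, the algorithm, and all earlier questions and coins. Every fixed sequence $z$ is blind, and so is every random process independent of the learner. When the $z_t$ are independent with $\Pr(z_t=+1)=p$, we have a stochastic teacher ($p>1/2$), a stochastic compulsive liar ($p<1/2$), or the *fair-coin environment* ($p=1/2$). Some restriction such as blindness is needed, because an unrestricted environment that sees the question can imitate an honest teacher of a false truth.

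We assume that there is a *control question*, whose true answer is known to be $+1$. On $[0,1)$ it is "is $\lambda^\star\ge0$?". Theorem 4 treats the case in which there is none.

A *predictor* is a probability distribution $Q$ on infinite sign sequences that gives every finite string positive probability. Its *saving* after $t$ rounds is
$$S_t=t-\log\frac1{Q(z_1\ldots z_t)} .$$
This is the number of bits that an ideal code based on $Q$ saves on the lies. The learner chooses $Q$ but observes neither $z$ nor $S_t$. **We do not assume that $z$ is drawn from $Q$.**

A *translator* stands between the environment and a *client*. The client poses its $k$th question after receiving its $(k-1)$st answer. The true answer $b_k$ is fixed at that moment and is otherwise arbitrary, so a target may move between questions. The client's coins are included in $\mathcal F_0$. The translator must make the environment look like a stochastic teacher to the client.

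## 3. Related Work

Stochastic point location was studied by Oommen (1997), and in deceptive environments by Raghunath et al. (1997) and Glimsdal and Granmo (2019). For independent errors, searching at the rate $1-h(p)$ goes back to Horstein (1963) and Burnashev and Zigangirov (1974). It was refined by Ben-Or and Hassidim (2008), Dereniowski et al. (2021) and Gu and Xu (2023). Feige et al. (1994) developed computation with independent errors for general problems, and Gu, Li and Xu (2026) give recent general lower bounds. Liars who see the question but have a budget of lies are surveyed by Pelc (2002).

For correlated errors, Xu (2026) analyzes backtracking search. He assumes that the probability of each error prefix is at most a constant times a sufficiently large power of its probability under a stochastic teacher. Our results need no such resemblance to a teacher and apply to every algorithm.

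The closest ideas come from feedback communication. Shayevitz and Feder (2009) and Eswaran et al. (2010) attain empirical capacities for individual noise sequences. Lomnitz and Feder (2010, 2012) and Misra and Weissman (2012) attain rates governed by the compressibility of the noise. The quantity $S_t$ comes from this work, as does the observation that a wrong message implies an incompressible noise sequence. In those schemes a transmitter holds a long message in advance and may encode it freely. Our client reveals one question at a time, and our point locator can only make comparisons. Lipton's (1994) scrambling, which makes adversarial errors look random, likewise needs a whole block at once.

We also use test martingales (Ville, 1939), likelihood-ratio stopping (Wald, 1947), sampling from a posterior (Thompson, 1933), and Burnashev and Zigangirov's random choice between the two ends of a cell. As far as we know, the exact online reduction of Section 4 and the signed bisection rule of Section 6 are new.

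## 4. Exact Translation with Random Control Questions

The translator never decides which of its earlier answers were right. It keeps all possibilities and lets the predictor bet on the lie sequence that each one implies. Random control questions make the bets attached to the wrong current answer fair. The translator halts when the *combined* capital of the two answers reaches a fixed level, and then samples an answer in proportion to capital.

### 4.1 Notations and Definitions

The *capital* of a sign string $v$ is $K(v)=2^{|v|}Q(v)$, so $S_t=\log K(z_1\ldots z_t)$. Since $K(v+)+K(v-)=2K(v)$, there is a *stake* $D(v)$ such that
$$K(vs)=K(v)+sD(v)\quad(s=\pm1),\qquad |D(v)|<K(v). \tag{1}$$
In particular, capital at most doubles in a round.

*Phase* $k$ consists of the rounds spent on the client's $k$th question. It ends at round $\tau_k$, which may be infinite, and $\tau_0=0$.

During phase $k$, each guess $\sigma\in\{\pm1\}^k$ for $(b_1,\ldots,b_k)$ determines a *reading* $z^\sigma$ of the lies. We set $z^\sigma_s=y_s$ if round $s$ asked the control question, and $z^\sigma_s=\sigma_jy_s$ if it asked question $j$. The correct guess gives $z$ itself. For $i=\pm$ and $\tau_{k-1}\le t\le\tau_k$, put
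$$A^i_t=\sum_{\sigma:\ \sigma_k=i}K(z^\sigma_1\ldots z^\sigma_t),\qquad B_k=A^+_{\tau_k}+A^-_{\tau_k},\qquad B_0=1.$$
We suppress the dependence of $A^i_t$ on the phase. At the start of phase $k$, both $A^+$ and $A^-$ equal $B_{k-1}$.

### 4.2 Construction of the Translator

Fix $\eta\in(0,1/2)$. Phase $k$ has the following components.

1. *The state.* It consists of two numbers $u^+$ and $u^-$, both initially $\eta$.

2. *The question.* In round $t$, toss a fair sign $c_t$. Ask the control question if $c_t=+1$, and the client's question otherwise. After the reply, compute the proposed values $\hat u^i=\eta A^i_t/B_{k-1}$.

3. *The moves.* Make the following move for $i=+$ and then, unless the phase has halted, for $i=-$. Using the current state, let
$$g=1-u^+-u^-,\qquad d=|\hat u^i-u^i|.$$
   - If $d<g$, do not halt.
   - If $d\ge g$ and $\hat u^i>u^i$, halt.
   - If $d\ge g$ and $\hat u^i<u^i$, halt with probability $(d-g)/(d+g)$, using a fresh coin.

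   On halting, replace $u^i$ by $u^i+g$. Otherwise replace it by $\hat u^i$.

4. *The output.* On halting, $u^++u^-=1$. Deliver the answer $i$ with probability $u^i$.

A move that does not halt either decreases $u^i$ or changes it by less than $g$. Thus $g$ is always positive, and between the rounds of an unfinished phase
$$u^i=\eta A^i_t/B_{k-1},\qquad u^++u^-<1. \tag{2}$$

The number $(d-g)/(d+g)$ is the probability that a Brownian path leaving $[-d,d]$ at $-d$ has visited $g$. It removes overshoot without introducing bias.

**Lemma 1.** *If $\hat u^i-u^i$ equals $d$ or $-d$ with probability $1/2$ each, then the move for $i$ leaves the expectation of $u^i$ unchanged.*

*Proof.* This is clear if $d<g$. Otherwise the move halts with probability
$$\frac12+\frac12\cdot\frac{d-g}{d+g}=\frac d{d+g},$$
and $u^i$ then gains $g$. With the remaining probability $g/(d+g)$ it loses $d$. □

## 5. Exactness and Speed in a Blind Environment

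Lemma 2 controls the error of a phase and Lemma 3 controls its cost. Together they give Theorem 1, the main result. Theorem 2 shows that the cost is nearly optimal, and Theorem 3 draws the consequence for query complexity. Theorems 4 and 5 vary the model.

**Lemma 2.** *Let $b=b_k$. In every blind environment, the process $u^{-b}$, observed after each round of phase $k$ and frozen when the phase halts, is a martingale in $[0,1]$.*

*Proof.* Condition on $\mathcal F_{t-1}$ and $z_t$. The $t$th symbol of a reading is $z_t$ if $\sigma_k=b$, and $c_tz_t$ if $\sigma_k=-b$. Let $\Delta^i$ be the sum of the stakes $D(z^\sigma_1\ldots z^\sigma_{t-1})$ over the guesses with $\sigma_k=i$. It is determined by the past, and by (1),
$$A^b_t=A^b_{t-1}+z_t\Delta^b,\qquad A^{-b}_t=A^{-b}_{t-1}+c_tz_t\Delta^{-b}.$$
So $\hat u^b$ is determined by the conditioning. By blindness, $\hat u^{-b}-u^{-b}$ is a determined number multiplied by a fair sign.

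The move for $b$ never changes $u^{-b}$. If it comes first, it depends only on determined quantities and a fresh coin, so $c_t$ is still fair given its outcome. The move for $-b$, whenever it is made, therefore satisfies the hypothesis of Lemma 1. □

**Lemma 3.** *If exactly $k$ answers have been delivered by the end of round $t$, then $S_t<(k+1)\log(2/\eta)-1$.*

*Proof.* Just before the last round of a completed phase $j$, (2) gives $A^++A^-<B_{j-1}/\eta$. Capital at most doubles, so $B_j<2B_{j-1}/\eta$. Hence $B_k\le(2/\eta)^k$.

Now apply (2) to phase $k+1$, which may not yet contain any rounds. The true lie sequence is one of the readings, so
$$K(z_1\ldots z_t)\le A^+_t+A^-_t<B_k/\eta\le\tfrac12(2/\eta)^{k+1}.\qquad\square$$

**Theorem 1.** *For every predictor, every $\eta\in(0,1/2)$, every client and every blind environment, the following hold.*

*(a) (Exactness.) There are independent Bernoulli$(\eta)$ variables $e_1,e_2,\ldots$, independent of $\mathcal F_0$, such that the $k$th answer, if delivered, is wrong exactly when $e_k=1$.*

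*(b) (Speed.) With certainty, the client's first $m$ questions have been answered by the end of any round $t$ for which*
$$S_t\ge m\log(2/\eta)-1 .$$

*Proof.* Part (b) follows from Lemma 3.

For (a), suppose that phase $k$ begins. By Lemma 2 and bounded martingale convergence, $u^{-b_k}$ has a limit $X_k$, and $E[X_k\mid\mathcal F_{\tau_{k-1}}]=\eta$. If the phase halts, the output rule errs with probability $X_k$, and we let $e_k$ indicate this error. If the phase never halts, draw $e_k$ as a Bernoulli$(X_k)$ variable with an auxiliary coin. Thus
$$\Pr(e_k=1\mid\mathcal F_{\tau_{k-1}})=\eta\quad\text{on }\{\tau_{k-1}<\infty\}.$$
On this event, $e_1,\ldots,e_{k-1}$ are determined by $\mathcal F_{\tau_{k-1}}$.

If phase $k$ never begins, let $e_k$ be a fresh Bernoulli$(\eta)$ variable. Combining the two cases gives $\Pr(e_k=1\mid\mathcal F_0,e_1,\ldots,e_{k-1})=\eta$ for every $k$, which proves (a). □

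The client therefore sees an initial segment of a dialogue with a stochastic teacher for which $p=1-\eta$. The environment can cut this dialogue short only by keeping its saving bounded.

For the lower bounds, fix the hidden truth. Let $P_Q$ denote probability when $z$ is drawn from $Q$, and $P_0$ probability in the fair-coin environment.

**Lemma 4.** *Under $P_0$, the law of the learner's coins and replies does not depend on the hidden truth. If $G$ is an event determined by the run up to a stopping time $\tau$, then*
$$P_Q(G,\ \tau<\infty,\ S_\tau\le s)\le2^sP_0(G,\ \tau<\infty).$$

*Proof.* Under $P_0$, each reply is a fresh fair sign. The likelihood ratio of $P_Q$ to $P_0$ on the first $t$ rounds is $2^{S_t}$. Sum over the events $\{\tau=t\}$. □

**Theorem 2.** *Let the client ask for the coordinates of a hidden $b\in\{\pm1\}^m$. Consider any translator that has property (a) for all $b$. For every $Q$, $b$, $s$ and $0<\varepsilon\le1/2-\eta$,*
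$$P_Q(\tau_m<\infty,\ S_{\tau_m}\le s)\le 2^{\,s-m(\log(1/\eta)-h(\eta+\varepsilon))}+e^{-2\varepsilon^2m}.$$

*Proof.* Under $P_0$, the probability of delivering a given vector $v$ does not depend on the truth. When the truth is $-v$, delivering $v$ means erring $m$ times. That probability is therefore at most $\eta^m$.

At most $2^{mh(\eta+\varepsilon)}$ vectors differ from $b$ in at most $(\eta+\varepsilon)m$ places. Lemma 4, applied to the event that one of them is delivered, gives the first term. By property (a) and Hoeffding's inequality, the $P_Q$-probability of delivering a vector outside this set is at most $e^{-2\varepsilon^2m}$. □

Asymptotically, then, an answer costs at least $\log(1/\eta)-h(\eta)$ saved bits, for every predictor. The price in Theorem 1 exceeds this by $1+h(\eta)<2$.

A *query problem* consists of a set of inputs, a family of yes/no questions about the input that includes a control question, and a set of acceptable outputs for each input. We compare two measures of its difficulty.

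- $N(\delta)$ is the least number of questions that suffices against a stochastic teacher with $p=3/4$, with error at most $\delta$ on every input. This is the usual noisy query complexity.
- $U(\delta)$ is the infimum of the $s\ge0$ with the following property. For every predictor there is a learner which, on every input and in every blind environment, gives a wrong output with probability at most $\delta$ and stops no later than the first time that $S_t\ge s$.

**Theorem 3.** *For every query problem and $0<\delta<1/2$,*
$$U(\delta)\le3N(\delta),\qquad N(2\delta)\le10\,U(\delta)+20\log(1/\delta)+1.$$

*Proof.* Take $\eta=1/4$, so that $\log(2/\eta)=3$, and use an optimal algorithm for the stochastic teacher as the client. By Theorem 1(a), it gives a wrong output only if it would do so against the teacher whose errors are $e_1,e_2,\ldots$. Theorem 1(b) bounds its stopping time. This proves the first inequality.

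For the second, let $Q$ be the law of the teacher with $p=3/4$, and let $s>U(\delta)$. Run the corresponding learner for at most $t=\lceil10s+20\log(1/\delta)\rceil$ rounds. It fails to stop only if $S_t<s$. By Markov's inequality,
$$P_Q(S_t<s)\le2^{s/2}E\,2^{-S_t/2}=2^{s/2}\Big(\frac{\sqrt6+\sqrt2}4\Big)^t\le2^{s/2-t/20}\le\delta.\qquad\square$$

**Corollary 1.** *Let $Z\subseteq\{\pm1\}^T$ be any nonempty set of lie patterns. If*
$$T\ge3N(\delta)+\log|Z|,$$
*then $T$ questions solve the problem, with error at most $\delta$, in every blind environment for which $z_1\ldots z_T\in Z$.*

*Proof.* Let $Q$ be the equal mixture of the fair-coin law and the uniform law on $Z$, the latter continued by fair coins. Then $S_T\ge T-\log|Z|-1\ge3N(\delta)-1$ on $Z$. Apply Theorem 1 as above. □

Without a control question, one can use any question with a fixed but unknown answer $r$ in its place. What remains is exactly the model of Raghunath et al.

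**Theorem 4.** *Run the translator with this substitute and with the predictor $\frac12(Q(v)+Q(-v))$. In the sense of Theorem 1(a), its answers are those of a stochastic teacher with $p=1-\eta$ if $r=+1$, and those of a stochastic compulsive liar with $p=\eta$ if $r=-1$. It has delivered $m$ answers once the saving of $Q$ reaches $m\log(2/\eta)$.*

*Proof.* The replies are those that a genuine control question would produce with the lie sequence $(rz_t)$ and the true answers $(rb_k)$. The new predictor saves at least $S_t-1$ on $(rz_t)$. Apply Theorem 1. □

Finally, consider an *uninterpreted* environment. It is told the true answer $a_t$, but nothing else about the coins of round $t$. It replies with a symbol $y_t$ from a finite alphabet, chosen in any way from $a_t$ and the past. This includes errors that depend on the true answer, refusals to reply, and replies in an unknown language. A predictor is now a positive conditional distribution $Q(a_t\mid a_1\ldots a_{t-1},y_1\ldots y_t)$, and
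$$S_t=\sum_{s\le t}\log\big(2Q(a_s\mid a_1\ldots a_{s-1},y_1\ldots y_s)\big).$$

**Theorem 5.** *If questions, including the control question, may be negated, then there is a translator for which Theorem 1 holds in every uninterpreted environment.*

*Proof.* In round $t$ of phase $k$, toss two independent fair signs $c^+_t$ and $c^-_t$. Ask the question whose true answer is $c_t^{b_k}$. This is the client's question, its negation, the control question or its negation.

A guess $\sigma$ now reads the true answer in a round $s$ of phase $j$ as $c_s^{\sigma_j}$. Its capital is the product of the factors $2Q$ along this reading. The rest of the construction is unchanged.

Equation (1) holds with a stake that also depends on $y_t$. Given $\mathcal F_{t-1}$, $a_t$ and $y_t$, the sign $c_t^{b_k}$ is determined and $c_t^{-b_k}$ is fair, so the proof of Lemma 2 applies. Capital at most doubles, and the correct guess has capital $2^{S_t}$, so the proof of Lemma 3 applies too. □

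## 6. Point Location in a Blind Environment

Theorem 3 loses a constant factor. We now remove that loss for point location, using comparisons only. Lemma 5 identifies the martingales involved, and Theorems 6 and 7 give matching bounds.

Divide $[0,1)$ into $n\ge2$ equal half-open cells, and let $\ell\in\{1,\ldots,n\}$ be the cell containing $\lambda^\star$. For $x\in\{0,\ldots,n\}$, question $x$ is "is $\lambda^\star\ge x/n$?". Its answer for cell $i$ is $s_i(x)=+1$ if $i>x$, and $-1$ otherwise.

After questions $x_1,\ldots,x_t$, cell $i$ has the reading $z^i$ with symbols $z^i_r=y_rs_i(x_r)$. Put
$$W_t=\frac1n\sum_iK(z^i),\qquad F_t(x)=\frac1n\sum_iD(z^i)s_i(x).$$
By (1), and because $z^\ell=z$,
$$W_0=1,\qquad W_t=W_{t-1}+y_tF_{t-1}(x_t),\qquad W_t\ge2^{S_t}/n. \tag{3}$$

Classical bisection balances the weights $K(z^i)$. Here different cells may disagree about whether the next reply will be a lie, so we balance the *signed stakes* instead. This is possible because $F_t(n)=-F_t(0)$.

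*Signed bisection* gives each cell a score $E_j$, initially $1$. For $\delta\in(0,1)$, round $t$ is as follows.

1. *The pivot.* Let $j\ge1$ be the least index with $F_{t-1}(j-1)F_{t-1}(j)\le0$.
2. *The question.* Choose $x_t\in\{j-1,j\}$ at random so that $F_{t-1}(x_t)$ has mean zero.
3. *The score.* Multiply $E_j$ by $R_t=W_t/W_{t-1}\in(0,2)$.
4. *The rank.* When $E_j$ first reaches $3$ or more, give $j$ the least unused rank $r_j\in\{1,2,\ldots\}$.
5. *The output.* Stop and output $j$ if it is ranked and $E_j\ge(18/\delta)(4/3)^{r_j}$.

Note that $W_t=\prod_jE_j$ at all times. All processes are frozen on stopping.

We use Ville's inequality: a nonnegative supermartingale that starts at $a$ ever reaches $c$ with probability at most $a/c$.

**Lemma 5.** *If the pivot of round $t$ is not $\ell$, then $E[R_t\mid\mathcal F_{t-1}]=1$. Hence $E_j$ is a martingale for every $j\ne\ell$.*

*Proof.* For $j\ne\ell$, questions $j-1$ and $j$ have the same true answer. So $y_t$ is determined by $\mathcal F_{t-1}$ and $z_t$. Given these, $F_{t-1}(x_t)$ still has mean zero, by blindness. Now use (3). □

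**Theorem 6.** *For every predictor, target and blind environment, signed bisection outputs a wrong cell with probability at most $\delta$. For every $\beta\in(0,1)$, with probability at least $1-\beta$ it has stopped by the end of any round $t$ for which*
$$S_t\ge\log\frac n\delta+\log24+2\log\frac1\beta .$$

*Proof.* When a cell receives rank $r$, its score is below $6$. If the cell is wrong, apply Lemma 5 and Ville's inequality from that moment on. The probability that the cell is ever output is at most $(\delta/3)(3/4)^r$. These bounds sum to $\delta$.

For the stopping time, define
$$\Psi=\prod_{j\ne\ell}\psi_j,\qquad \psi_j=\begin{cases}(1+E_j)/2&\text{if $j$ is unranked,}\\ \sqrt{4E_j/3}&\text{if $j$ is ranked.}\end{cases}$$
Both expressions are concave in $E_j$. Receiving a rank cannot increase $\psi_j$, because for $E\ge3$,
$$3(1+E)^2-16E=(3E-1)(E-3)\ge0.$$
Only the pivot's score changes in a round. By Lemma 5 and Jensen's inequality, $\Psi$ is therefore a supermartingale starting at $1$. With probability at least $1-\beta$, it always stays below $1/\beta$.

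Let $M=\prod_{j\ne\ell}E_j$, and let $L$ be the number of ranked wrong cells. Since $(1+E)/2\ge\sqrt E$, we have $\Psi^2\ge M(4/3)^L$.

The rank of $\ell$, if it has one, is at most $L+1$. So, as long as the search has not stopped, $E_\ell<(24/\delta)(4/3)^L$. By (3),
$$\frac{2^{S_t}}n\le W_t=E_\ell M<\frac{24}\delta\,\Psi^2<\frac{24}{\delta\beta^2}.\qquad\square$$

**Theorem 7.** *Suppose that a learner, allowed arbitrary yes/no questions, outputs a wrong cell with probability at most $\delta$ for every target in the fair-coin environment. Let $\tau$ be its stopping time. For any $Q$, draw $z$ from $Q$ and $\ell$ uniformly. Then, for every $c\ge0$,*
$$\Pr\Big(\text{the output is }\ell\text{ and }S_\tau\le\log\frac{n-1}\delta-c\Big)\le2^{-c}.$$

*Proof.* Let $\pi_j=P_0(\text{the output is }j)$, which does not depend on the target. For each $\ell$ we have $\sum_{j\ne\ell}\pi_j\le\delta$. Summing over $\ell$ gives $\frac1n\sum_j\pi_j\le\delta/(n-1)$. Apply Lemma 4 to each target and average. □

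The threshold $\log(n/\delta)$ is thus correct up to an additive term with exponential tails, for every predictor. Arbitrary questions improve on comparisons by no more than such a term.

## 7. Implementation and Evaluation of the Schemes

We now give one predictor that serves all stationary ergodic environments and makes both schemes efficient. We also trace a phase of the translator.

### 7.1 Implementation

Enumerate the finite-order binary Markov chains with rational transition probabilities in $(0,1)$ as $Q_1,Q_2,\ldots$. Pad the list with fair coins so that $Q_j$ has at most $j$ states and can be constructed in time polynomial in $j$. Let $Q_j$ predict fair coins during its first $j$ rounds, and set
$$Q^*=\sum_j2^{-j}Q_j .$$

For a general predictor, the sums $A^i_t$ have exponentially many terms. For $Q^*$, every component with $j\ge t$ gives capital $1$ to all readings. For each other component, each of its states and each $i$, we store the total capital of the readings that end in that state and have $\sigma_k=i$. A round is then one step of the forward recursion. At a new phase, both tables are replaced by their sum. Round $t$ updates $O(t^2)$ entries.

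In signed bisection, all cells between two consecutive past questions have the same reading. There are thus at most $t+1$ readings, and $F_t$ is linear on each corresponding block. With $Q^*$, a round takes a number of arithmetic operations polynomial in $t$ and $\log n$.

For the trace, let $\eta=1/3$, and let $Q$ be the equal mixture of the teacher with $p=3/4$ and the liar with $p=1/4$. Suppose that $b_1=+1$ and that the environment always lies. Table 1 covers every possible run.

| After round | Case $c_1=c_2$ | Case $c_1\ne c_2$ |
|---|---|---|
| 1 | $(1/3,\ 1/3)$ | $(1/3,\ 1/3)$ |
| 2 | $(5/12,\ 5/12)$ | $(5/12,\ 1/4)$ |
| 3 | $(7/12,\ 5/12)$, halt | $(7/12,\ 1/4)$ |
| 4 | | $(3/4,\ 1/4)$, halt |

*Table 1: The state $(u^+,u^-)$. The error probability is $\frac12\cdot\frac5{12}+\frac12\cdot\frac14=\frac13$.*

### 7.2 Results for Stationary Environments

**Theorem 8.** *Let $z$ be an unknown stationary ergodic process of entropy rate $H<1$, independent of the input and of the learner's coins. Fix $\delta,\varepsilon\in(0,1/2)$ and use $Q^*$.*

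*(a) For any sequence of query problems with $N(\delta)\to\infty$, the translated algorithm errs with probability at most $\delta$. With probability tending to one, it asks at most $(3+\varepsilon)N(\delta)/(1-H)$ questions.*

*(b) With probability tending to one as $n\to\infty$, signed bisection asks at most $(1+\varepsilon)\log n/(1-H)$ questions.*

*(c) A learner limited to $(1-\varepsilon)\log n/(1-H)$ questions finds a uniformly random cell with probability tending to zero, even if it knows the law of $z$ and may ask arbitrary questions.*

*Proof.* By the ergodic theorem, $-\frac1t\log Q_j(z_1\ldots z_t)$ converges almost surely to the expected one-step logarithmic loss of the $j$th chain. The infimum of this loss over chains of order $k$ is the conditional entropy of $z_{k+1}$ given $z_1\ldots z_k$, which decreases to $H$. Since $Q^*\ge2^{-j}Q_j$, we get $\liminf S_t/t\ge1-H$ almost surely. Parts (a) and (b) now follow from Theorems 1 and 6.

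For (c), pad the run to exactly $T=\lfloor(1-\varepsilon)\log n/(1-H)\rfloor$ rounds. Apply Lemma 4, whose proof does not need positivity, with $Q$ the true law and $s=(1-\varepsilon/2)\log n$. The success probability is at most $2^s/n+P_Q(S_T>s)$. By the Shannon–McMillan–Breiman theorem, $S_T/T\to1-H$ almost surely (Cover & Thomas, 2006). Both terms therefore tend to zero. □

If lies have frequency below $1/2$, part (a) needs no control question. A preliminary majority vote over $\lceil\sqrt{N(\delta)}\rceil$ rounds determines the sign $r$ of Theorem 4 with probability tending to one. This adds only $o(1)$ to the error.

For example, Feige et al. (1994) give $N(\delta)=O(n\log(n/\delta))$ for sorting and $N(\delta)=O(n\log(1/\delta))$ for finding a maximum. Asymptotically, these bounds divided by $1-H$ now hold in every stationary ergodic environment, with absolute constants and no mixing assumption.

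One such environment behaves as a teacher of accuracy $p>1/2$ or as the corresponding liar, and changes role in each round with probability $\alpha\in(0,1/2)$. It lies exactly half of the time. Yet consecutive $z_t$ have correlation $(2p-1)^2(1-2\alpha)>0$, so $H<1$ and Theorem 8 applies.

## 8. Conclusions

The passage from a compulsive liar to a teacher extends to every blind environment whose lies can be compressed. The resulting teacher is exact, and its price per answer is optimal to within two bits. Upper bounds for binary questions with independent errors therefore carry over to all such environments, once cost is measured in saved bits. For point location, comparisons attain the optimal cost up to an additive constant.

Two questions remain open. We have not determined the best constant in Theorem 3. We also do not know whether a constant price per answer can be achieved in polynomial time for every predictor that is itself computable in polynomial time.
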